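\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}

\title{Learning RoPE Directly: The Landscape of the\\ Commutator Penalty in $N$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $N$-dimensional Rotary Position Embedding (RoPE) is generated by $N$ commuting, linearly independent, skew-symmetric $d\times d$ matrices. Commutativity is usually built into the parameterization. We ask whether it can be learned instead, by minimizing the sum of squared commutators over orthonormal generators. For every $d\ge 2N$, we prove that all second-order critical points of this penalty are valid RoPEs if and only if $N\le2$. For $N\ge3$ and every $d>2N$, a spin representation produces a spurious local minimum that is strict up to symmetry, so enlarging the attention head does not help. For $N=3$, the case of video, the lowest spurious minimum has penalty $\Theta(d^{-3})$. Finally, we show that the obstruction comes from treating the axes equally. With explicit unequal weights, the penalty has the same global minimizers and no spurious second-order critical points, for all $N$ and all $d\ge2N$. Its gradient flow reaches a valid RoPE from almost every initialization.
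\end{abstract}

\section{Introduction}

RoPE \cite{roformer} encodes the position of a token by rotating its query and key. For a position $x\in\mathbb R^N$, such as a patch of an image or a video, the rotation takes the form $R_x=\exp(\sum_i x_iB_i)$. Liu et al.\ \cite{liu} identify three algebraic conditions on the generators $B_i$: they must be skew-symmetric, commute, and be linearly independent. Equivalently, they must be independent elements of a maximal abelian subalgebra (MASA) of $\so(d)$.

Most designs meet these conditions by construction, using block structure or an orthogonal change of basis \cite{heo,string,liu,ndrope}. LieRE \cite{liere} learns unconstrained skew-symmetric generators and gives up commutativity. Liu et al.\ \cite[Section 5.2]{liu} raise a third option, which is to learn a MASA basis directly. They set it aside because commutativity and independence are hard to maintain together during training. The natural remedy is to keep the generators orthonormal and penalize their commutators, a kind of penalty already used in representation learning \cite{zhu}. This leaves a basic question: \emph{can local search on this penalty be trusted to find a valid RoPE?}

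Related functions have been studied in other fields. For $N=2$ the penalty is a multiple of the sectional curvature of $\mathrm{SO}(d)$, whose critical planes were classified by Meshcheryakov (see \cite[Section 1]{fox}). Extending an observation of Hitchin, Fox \cite{fox} computes Morse indices of three-dimensional subalgebras for a different function, the normalized Cartan $3$-form of a complex simple Lie algebra. That function has no nonzero local minima. Exel \cite{exel} finds local minima of the operator norm of the commutator of two unitaries. Our first-order equations are those of discrete minimal surface algebras \cite{ah}. Their spin solutions are the fuzzy spheres of matrix models, whose fluctuations among Hermitian matrices are well studied and include unstable modes \cite{valtancoli,lw}. To our knowledge, none of these works decides whether the orthonormally constrained penalty has spurious minima for $N\ge3$, how low they can lie, or how to remove them.

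We address all three points. We first prove that the landscape is benign exactly when $N\le 2$ (Theorem~\ref{thm:char}). The reason for the failure is that orthonormality removes the unstable modes of the fuzzy sphere, while real skew-symmetry removes its neutral modes. We then locate the lowest spurious minimum for $N=3$ up to a constant factor (Theorem~\ref{thm:3d}), and bound all positive critical values from below for every $N$ (Theorem~\ref{thm:gap}). Finally, we prove that weighting the axes unequally makes the landscape benign whenever a valid RoPE exists (Theorem~\ref{thm:weights}).

\section{Preliminaries}

\subsection{Lie Algebra and Spin Representations}
\label{sec:spin}
We use the inner product $\ip XY=\operatorname{Re}\tr X^*Y$ and its norm $\|\cdot\|$. For skew-Hermitian matrices, $\ip{[X,Y]}{Z}$ is alternating in $X,Y,Z$. Every commuting subset of $\so(d)$ lies in a MASA, and every MASA has dimension $\lfloor d/2\rfloor$. For $Y\in\so(d)$, the spectrum of the Hermitian matrix $\ii Y$ is symmetric about zero. Hence
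\begin{equation}
\label{eq:op}
\|Y\|_{\rm op}^2\le\tfrac12\|Y\|^2,\qquad \|[X,Y]\|^2\le2\|X\|^2\|Y\|^2 .
\end{equation}
Throughout, we write
\[
c_m=\sum_{a=1}^m\Big(\frac{m+1}2-a\Big)^2=\frac{m^3-m}{12}.
\]

For an integer $\ell\ge0$, the irreducible representation of $\so(3)$ of \emph{spin} $\ell$ acts on $\mathbb R^m$, where $m=2\ell+1$. It is given by $L_1,L_2,L_3\in\so(m)$ with
\[
[L_1,L_2]=L_3\ \text{ and cyclically},\qquad -\sum_iL_i^2=\ell(\ell+1)I,\qquad \ip{L_i}{L_j}=c_m\delta_{ij}.
\]
We need two cases of the Clebsch--Gordan rule. The exterior square of spin $\ell$ is the sum of the spins $1,3,\dots,2\ell-1$, each occurring once. The tensor product of spin $\ell$ and spin $1$ contains only spins at most $\ell+1$.

\subsection{The Commutator Penalty}
Following \cite{liu}, we call $B=(B_1,\dots,B_N)\in\so(d)^N$ a \emph{valid RoPE} if its entries commute and are linearly independent. Then relativity $R_x^\top R_y=R_{y-x}$ holds, and $x\mapsto R_x$ is injective near the origin. The remaining condition in \cite{liu} restricts the range of positions and plays no role here. A valid RoPE exists exactly when $d\ge2N$, which we assume from now on.

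Validity depends only on the span of the generators, and changing the basis of this span is a linear change of position coordinates. We therefore lose nothing by enforcing independence through orthonormality:
\[
\text{minimize}\quad f(B)=\sum_{i<j}\|[B_i,B_j]\|^2\quad\text{on}\quad
\mathcal S=\{B\in\so(d)^N:\ip{B_i}{B_j}=\delta_{ij}\}.
\]
The zeros of $f$ are the valid RoPEs in $\mathcal S$. The problem is invariant under $\mathrm O(d)\times\mathrm O(N)$, which acts by conjugating and by mixing the generators.

A critical point is \emph{second-order critical} if its Hessian on $\mathcal S$ is positive semidefinite, and \emph{spurious} if the penalty is positive there. The landscape is \emph{benign} if it has no spurious second-order critical point. A \emph{trap} is a spurious critical point whose Hessian is positive definite on the normal space of its $\mathrm O(d)\times\mathrm O(N)$-orbit. A trap is a local minimum, and its orbit attracts an open set under gradient flow.

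Given weights $a_1,\dots,a_N>0$, we also consider
\[
f_a(B)=\sum_{i<j}a_ia_j\|[B_i,B_j]\|^2,
\]
which has the same zeros as $f$. Substituting $X_i=\sqrt{a_i}B_i$ turns $f_a$ on $\mathcal S$ into $f$ on
\[
\mathcal S_a=\{X\in\so(d)^N:\ip{X_i}{X_j}=a_i\delta_{ij}\}.
\]

\subsection{Optimality Conditions}
For $X\in\mathcal S_a$, put $F_{ij}=[X_i,X_j]$ and $\Delta=-\sum_j(\ad X_j)^2$, so that $\ip Y{\Delta Y}=\sum_j\|[X_j,Y]\|^2$. For $V\in\so(d)^N$, define
\begin{align*}
C(V)&=\sum_{i<j}\|[X_i,V_j]-[X_j,V_i]\|^2, & D(V)&=\sum_i\ip{V_i}{\Delta V_i},\\
T(V)&=\sum_{i<j}\ip{F_{ij}}{[V_i,V_j]}, & \dv V&=\sum_i[X_i,V_i].
\end{align*}
The Jacobi identity gives $\ip{[X_i,V_j]}{[X_j,V_i]}=\ip{[X_j,V_j]}{[X_i,V_i]}-\ip{F_{ij}}{[V_i,V_j]}$. Summing over $i$ and $j$ yields the standard Weitzenb\"ock identity of Yang--Mills theory,
\begin{equation}
\label{eq:weitz}
C(V)=D(V)-\|\dv V\|^2+2T(V).
\end{equation}

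\begin{lemma}
\label{lem:opt}
Consider $f$ on $\mathcal S_a$.
\begin{enumerate}
\item A point $X$ is critical if and only if, after an orthogonal mixing of generators of equal weight,
\begin{equation}
\label{eq:crit}
\Delta X_i=\lambda_iX_i\quad\text{for all }i,\qquad\text{where}\quad a_i\lambda_i=\sum_j\|F_{ij}\|^2 .
\end{equation}
\item If \eqref{eq:crit} holds, the Hessian is the restriction of $2H$ to the tangent space, where
\begin{equation}
\label{eq:hess}
H(V)=C(V)+2T(V)-\sum_i\lambda_i\|V_i\|^2 .
\end{equation}
\item If moreover $X$ is second-order critical, then for each $k$ and each $Y\in\so(d)$ orthogonal to all $X_j$ with $j\ne k$,
\begin{equation}
\label{eq:single}
\lambda_k\|Y\|^2\le\sum_{j\ne k}\|[X_j,Y]\|^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The gradient of $f$ in $X_i$ is $2\Delta X_i$. By the Lagrange multiplier rule, $X$ is critical exactly when $\Delta X_i=\sum_j\lambda_{ij}X_j$ for a symmetric matrix $(\lambda_{ij})$. Self-adjointness of $\Delta$ gives $\lambda_{ij}a_j=\lambda_{ji}a_i$, so $\lambda_{ij}=0$ whenever $a_i\ne a_j$. Diagonalizing the remaining blocks gives $\Delta X_i=\lambda_iX_i$, and pairing with $X_i$ identifies $\lambda_i$.

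The function $f-\sum_i\lambda_i\|X_i\|^2$ differs from $f$ by a constant on $\mathcal S_a$. Its ambient gradient vanishes at $X$, and its quadratic Taylor term is $H$. This proves part 2.

For part 3, let $q(Y)$ be the right side of \eqref{eq:single} minus the left side. If $Y$ is orthogonal to every $X_j$, the tuple $V$ with $V_k=Y$ and all other entries zero is tangent, so $q(Y)=H(V)\ge0$. By \eqref{eq:crit}, $X_k$ lies in the kernel of the quadratic form $q$. Adding a multiple of $X_k$ to $Y$ therefore leaves $q(Y)$ unchanged.
\end{proof}

We always put critical points in the form \eqref{eq:crit}. Note that $\lambda_i\ge0$, with equality exactly when $X_i$ commutes with all the generators.

\section{Characterization of Benign Landscapes}

This section determines when the unweighted penalty is benign.

\begin{theorem}
\label{thm:char}
Let $d\ge2N$. The landscape of $f$ on $\mathcal S$ is benign if and only if $N\le2$. For $N\ge3$, the following hold.
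\begin{enumerate}
\item If $d>2N$, there is a trap with penalty $36/(m^3-m)$, where $m$ is the largest odd integer not exceeding $d-2N+6$.
\item If $d=2N$ and $N\ge6$, there is a trap.
\item If $d=2N$ and $3\le N\le5$, there is a spurious second-order critical point.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} For $N=1$ the penalty is zero. Let $N=2$ and let $B$ be second-order critical. A MASA containing $B_1$ has dimension at least two, so it contains a nonzero $Y\perp B_1$. Then \eqref{eq:single} with $k=2$ gives $f(B)=\lambda_2=0$.

\medskip\noindent
\textbf{Necessity.} We prove statements 1--3 by one construction. Choose an orthogonal decomposition
\[
\mathbb R^d=E_1\oplus\dots\oplus E_r\oplus\Pi_1\oplus\dots\oplus\Pi_{N-3r}\oplus E_0,
\]
where each $\Pi_\beta$ is a plane and the other dimensions are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $r$ & $m_\alpha=\dim E_\alpha$, $1\le\alpha\le r$ & $\dim E_0$\\
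\midrule
Case 1: $d>2N$ & $1$ & $m\ (\ge7)$ & $0$ or $1$\\
Case 2: $d=2N$, $N\ge6$ & $2$ & $5,\ 7$ & $0$\\
Case 3: $d=2N$, $3\le N\le5$ & $1$ & $5$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
For $1\le\alpha\le r$, let $L^\alpha_1,L^\alpha_2,L^\alpha_3$ be the irreducible spin matrices on $E_\alpha$, and put $\kappa_\alpha=1/c_{m_\alpha}\le1/10$. The generators are the $3r$ matrices $\sqrt{\kappa_\alpha}L^\alpha_i$, together with one matrix $\frac1{\sqrt2}\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ on each plane. All are extended by zero to $\mathbb R^d$.

These generators form a point $B\in\mathcal S$ and span a subalgebra $\mathfrak h$. They satisfy \eqref{eq:crit}, with $\lambda_i=2\kappa_\alpha$ on the triple $\alpha$ and $\lambda_i=0$ on the planes. Thus $B$ is critical and $f(B)=3\sum_\alpha\kappa_\alpha>0$. In Case 1 this equals $36/(m^3-m)$.

\paragraph{Reduction of the Hessian.}
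Directions along the orbit of $B$ lie in the kernel of the Hessian. A tangent vector $V$ normal to the $\mathrm O(N)$-orbit has every $V_i\in\mathfrak h^\perp$. If it is also normal to the $\mathrm O(d)$-orbit, then $\dv V=0$. For such $V$, equations \eqref{eq:weitz} and \eqref{eq:hess} give
\begin{equation}
\label{eq:slice}
H(V)=D(V)+4T(V)-\sum_i\lambda_i\|V_i\|^2
=D(V)+\sum_\alpha2\kappa_\alpha\ip{V^\alpha}{(K_\alpha-1)V^\alpha}.
\end{equation}
Here $V^\alpha$ consists of the three entries of $V$ belonging to the triple $\alpha$, and
\[
(K_\alpha V^\alpha)_k=\sum_{i,j}\epsilon_{ijk}[L^\alpha_i,V^\alpha_j].
\]

Under $\mathfrak h$, the space $\so(d)=\Lambda^2\mathbb R^d$ splits into the exterior squares of the blocks and the tensor products of pairs of distinct blocks. The subalgebra $\mathfrak h$ consists of the spaces $\Lambda^2\Pi_\beta$ and the spin-$1$ parts of the $\Lambda^2E_\alpha$. Hence $\mathfrak h^\perp$ is the orthogonal sum of the following invariant subspaces $W$: the tensor products, and the parts of spin $3,5,\dots,m_\alpha-2$ in each $\Lambda^2E_\alpha$. On each $W$, the triple $\alpha$ acts with a single spin $\ell_\alpha$, and $\Delta$ is the scalar
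\begin{equation}
\label{eq:delta}
\delta=\sum_\alpha\kappa_\alpha\ell_\alpha(\ell_\alpha+1)+\frac{\nu}{2},
\end{equation}
where $\nu\in\{0,1,2\}$ counts the planes among the tensor factors of $W$.

On $W^3=W\otimes\mathbb R^3$ we have $K_\alpha=\sum_i\ad L_i^\alpha\otimes S_i$, where $S_iv=e_i\times v$ is the spin-$1$ representation. The Clebsch--Gordan rule gives
\[
\ell_\alpha(\ell_\alpha+1)+2-2K_\alpha
=-\sum_i(\ad L^\alpha_i\otimes1+1\otimes S_i)^2\preceq(\ell_\alpha+1)(\ell_\alpha+2),
\]
so $K_\alpha\succeq-\ell_\alpha$. The right side of \eqref{eq:slice} splits as a sum over the spaces $W$. It is therefore positive definite provided that
\begin{equation}
\label{eq:criterion}
\delta>2\kappa_\alpha(\ell_\alpha+1)\qquad\text{for every $W$ and every $\alpha$},
\end{equation}
and positive semidefinite if equality is allowed. Indeed, \eqref{eq:criterion} controls the entries $V^\alpha$, and it implies $\delta>0$, which controls the entries belonging to planes.

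\paragraph{Verification of the criterion.}
Fix $W$ and $\alpha$. The value $\ell_\alpha=1$ does not occur, because $m_\alpha\ge5$ and the spin-$1$ part of $\Lambda^2E_\alpha$ lies in $\mathfrak h$.
\begin{itemize}
\item If $\ell_\alpha\ge3$, then $\delta\ge\kappa_\alpha\ell_\alpha(\ell_\alpha+1)>2\kappa_\alpha(\ell_\alpha+1)$.
\item If $\ell_\alpha=2$, then $m_\alpha=5$ and $W=E_\alpha\otimes U$ for another block $U$. By \eqref{eq:delta}, $\delta\ge6\kappa_\alpha$, with equality only if $U=E_0$. This happens only in Case 3.
\item If $\ell_\alpha=0$ and $\nu\ge1$, then $\delta\ge1/2>2\kappa_\alpha$.
\item If $\ell_\alpha=0$ and $\nu=0$, we are in Case 2 and $W\subset\Lambda^2E_{\alpha'}$ for the other triple $\alpha'$. Then $\delta\ge12\kappa_{\alpha'}\ge12/28>2\kappa_\alpha$.
\end{itemize}
Thus $B$ is a trap in Cases 1 and 2, and is second-order critical in Case 3.
\end{proof}

\section{The Lowest Trap for 3D RoPE}

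For $N=3$, the trap of Theorem~\ref{thm:char} has penalty $(36+o(1))d^{-3}$. In this section we show that no trap can be much lower, and then discuss how badly this trap violates relativity.

\subsection{A Matching Lower Bound}

\begin{theorem}
\label{thm:3d}
Let $N=3$ and $d\ge6$. Every spurious second-order critical point of $f$ on $\mathcal S$ satisfies
\[
f(B)>\frac{2}{d^3-d}.
\]
Consequently, for $d\ge7$, the least penalty of a spurious local minimum is $\Theta(d^{-3})$.
\end{theorem}

We need the following inequality. With an unspecified constant, it is the {\L}ojasiewicz inequality of exponent $3/4$ for a pair of matrices (see \cite[Section 4.3]{ha}). The dependence on $d$ is essential here. We obtain it by a partial-sum argument like the one behind Henrici's bound on the departure from normality \cite{henrici}.

\begin{lemma}
\label{lem:pair}
For $X,Y\in\so(d)$ and $F=[X,Y]$,
\[
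\|F\|^3\le\tfrac12\sqrt{c_d}\,\big(\|[X,F]\|^2+\|[Y,F]\|^2\big).
\]
\end{lemma}

\begin{proof}
Put $Z=X+\ii Y$, so that $[Z,Z^*]=2\ii F$. Work in an orthonormal eigenbasis of $\ii F$, with eigenvalues $h_1\ge\dots\ge h_d$ summing to zero. For $k<d$, let $g_k=h_k-h_{k+1}\ge0$ and $s_k=h_1+\dots+h_k\ge0$. Summing the first $k$ diagonal entries of $[Z,Z^*]$ gives
\[
2s_k=\sum_{a\le k<b}\big(|Z_{ab}|^2-|Z_{ba}|^2\big)\le\sum_{a\le k<b}|Z_{ab}|^2 .
\]
For $a<b$ we have $\sum_{k=a}^{b-1}g_k^2\le(h_a-h_b)^2$. Therefore
\[
2\sum_kg_k^2s_k\le\sum_{a<b}(h_a-h_b)^2|Z_{ab}|^2\le\|[Z,F]\|^2=\|[X,F]\|^2+\|[Y,F]\|^2 .
\]
Summation by parts gives $\|F\|^2=\sum_kg_ks_k$. Also, $\sum_ks_k=\sum_a(\frac{d+1}2-a)h_a\le\sqrt{c_d}\,\|F\|$. The lemma now follows from the Cauchy--Schwarz inequality $(\sum_kg_ks_k)^2\le(\sum_kg_k^2s_k)(\sum_ks_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3d}]
Let $F=(F_1,F_2,F_3)=([B_2,B_3],[B_3,B_1],[B_1,B_2])$ and $p_i=\|F_i\|^2$. Then $f=\sum_ip_i$ and $\lambda_i=f-p_i$. We test the Hessian on a combination of $F$ and $B$, in the spirit of the stability argument of Barbosa and do Carmo \cite{bdc}.

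Since $\ip{[X,Y]}{Z}$ is alternating, $\ip{F_i}{B_j}=\gamma\delta_{ij}$ for some $\gamma\in\mathbb R$. Each entry of $V=F-\gamma B$ is thus orthogonal to every $B_j$. In particular, $V$ is tangent and $H(V)\ge0$. As $f$ is homogeneous of degree four, Euler's identity shows that the symmetric bilinear form of $H$ satisfies
\[
H(B,U)=2\sum_i\lambda_i\ip{B_i}{U_i}\qquad\text{for all }U\in\so(d)^3.
\]
Hence $H(B,V)=0$ and $H(B)\ge0$, and so $H(F)=H(V)+\gamma^2H(B)\ge0$.

The Jacobi identity gives $\dv F=0$. Moreover, $[B_1,F_2]-[B_2,F_1]=\Delta B_3=\lambda_3B_3$, and cyclically, so $C(F)=\sum_i\lambda_i^2$. Eliminating $T(F)$ between \eqref{eq:weitz} and \eqref{eq:hess} gives $H(F)=2C(F)-D(F)-\sum_i\lambda_ip_i$. Therefore
\[
D(F)\le2\sum_i\lambda_i^2-\sum_i\lambda_ip_i=f^2+3\sum_ip_i^2 .
\]

Put $s=\sum_ip_i^{3/2}>0$. Then $f^{3/2}\le\sqrt3\,s$ and $\sum_ip_i^2\le\sqrt f\,s$. Applying Lemma~\ref{lem:pair} to the three pairs of generators, we obtain
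\[
s\le\tfrac12\sqrt{c_d}\,D(F)\le\tfrac12(3+\sqrt3)\sqrt{c_df}\;s .
\]
Since $(3+\sqrt3)^2<24$, it follows that $f>1/(6c_d)=2/(d^3-d)$. Theorem~\ref{thm:char} supplies the matching upper bound.
\end{proof}

\subsection{Discussion of the 3D Trap}
The trap can be mistaken for successful training. At $d=63$, its penalty is about $1.4\times10^{-4}$. Nevertheless, it loses relativity at offsets of order $\sqrt d$.

To see this, let $d=2\ell+1$ and rescale the generators to $L_i/\ell$, so that the largest frequency is $1$, as in standard RoPE. Take $x=te_1$ and $y=te_2$ with $t=\sqrt{\pi d}$. By the Baker--Campbell--Hausdorff formula, $R_x^\top R_yR_{y-x}^\top$ represents a rotation of $\mathbb R^3$ through the angle
\[
\vartheta=\frac{t^2}{2\ell^2}+O\Big(\frac{t^3}{\ell^3}\Big)=\frac{2\pi}d+O(d^{-3/2}).
\]
Its trace is $\sin(d\vartheta/2)/\sin(\vartheta/2)=O(\sqrt d)$. The matrices $R_x^\top R_y$ and $R_{y-x}$ each have squared norm $d$, so they are asymptotically orthogonal. Relativity requires them to be equal.

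Increasing the strength of the penalty does not remove a trap. Its orbit has a compact neighborhood on which $f>0$, and on whose boundary $f$ exceeds the value at the trap by a fixed amount. For any continuous task loss $\mathcal L$ on $\mathcal S$, the function $\mathcal L+\beta f$ therefore has a local minimum inside that neighborhood for all large $\beta$.

\section{Learning $N$-dimensional RoPE}

The existence of traps raises two questions for general $N$.
\textbf{Q1}: How small must the penalty be for a critical point to be valid?
\textbf{Q2}: Can the traps be removed without changing the set of solutions?
The next two theorems answer them.

\begin{theorem}
\label{thm:gap}
For every $N$, each positive critical value of $f$ on $\mathcal S$ is at least $9/(d^3-d)^2$.
\end{theorem}

\begin{theorem}
\label{thm:weights}
Let $d\ge2N$, and suppose that the weights satisfy
\begin{equation}
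\label{eq:weights}
a_k\ge14N^2d\sum_{j>k}a_j\qquad\text{for }1\le k\le N-2 .
\end{equation}
Then every second-order critical point of $f_a$ on $\mathcal S$ is a valid RoPE.
\end{theorem}

For example, $a_k=(1+14N^2d)^{-k}$ satisfies \eqref{eq:weights}. For $N=3$, one may use the penalty
\[
252\,d\,\big(\|[B_1,B_2]\|^2+\|[B_1,B_3]\|^2\big)+\|[B_2,B_3]\|^2 .
\]

\subsection{Frequency Gaps at Critical Points}
Both theorems rest on one fact: at a critical point, a generator with a large gap between consecutive frequencies commutes exactly with all the others.

\begin{lemma}
\label{lem:cut}
Let $X\in\mathcal S_a$ satisfy \eqref{eq:crit}, and suppose that $\lambda_k>0$. Let $f^{(k)}$ be the sum of $\|F_{ij}\|^2$ over the pairs $i<j$ with $i,j\ne k$. Then every gap $g$ between consecutive eigenvalues of $\ii X_k$ satisfies
\[
g^2\le\max_j\lambda_j+3\sqrt{f^{(k)}} .
\]
\end{lemma}

\begin{proof}
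We may assume $g>0$. Let $P$ be the spectral projection of $\ii X_k$ onto the eigenvalues above the gap. Define the off-diagonal parts and their total size by
\[
O_j=PX_j(I-P)+(I-P)X_jP,\qquad \omega=\sum_j\|O_j\|^2 .
\]
Each $O_j$ is skew-Hermitian, and $O_k=0$.

We first show that $\omega>0$. Otherwise $P$ commutes with every $X_j$, so $\Delta P=0$ and $\lambda_k\tr(PX_k)=\tr(P\Delta X_k)=0$. But $\tr(P\,\ii X_k)>0$, because $\ii X_k$ is traceless and $P$ selects its eigenvalues above a gap. This contradicts $\lambda_k>0$.

Let $G_{ij}$ be the off-diagonal part of $F_{ij}$. Block multiplication gives
\[
[X_i,O_j]+[O_i,X_j]=G_{ij}+2[O_i,O_j].
\]
Pairing the $j$th equation in \eqref{eq:crit} with $O_j$ and summing, we get
\begin{equation}
\label{eq:cut}
\sum_j\lambda_j\|O_j\|^2=\sum_{i<j}\|G_{ij}\|^2+2\sum_{i<j}\ip{F_{ij}}{[O_i,O_j]} .
\end{equation}
Since $G_{kj}=[X_k,O_j]$ has norm at least $g\|O_j\|$, the first sum on the right is at least $g^2\omega$. Only pairs avoiding $k$ contribute to the last term. By Cauchy--Schwarz, its absolute value is at most
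\[
2\sqrt{f^{(k)}}\Big(\sum_{i<j}4\|O_i\|^2\|O_j\|^2\Big)^{1/2}\le2\sqrt{2f^{(k)}}\,\omega\le3\sqrt{f^{(k)}}\,\omega .
\]
The left side of \eqref{eq:cut} is at most $\omega\max_j\lambda_j$. Dividing by $\omega$ finishes the proof.
\end{proof}

\subsection{Reaching a Valid RoPE}

\paragraph{Q1: Certifying validity.}
A generator of unit norm cannot have all its frequency gaps small.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $B$ be critical with $f=f(B)>0$. We may assume $f\le1$. Choose $k$ with $\lambda_k>0$. Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $\ii B_k$, and let $g$ be their largest consecutive gap. Since the eigenvalues sum to zero,
\[
1=\sum_ax_a^2=\frac1d\sum_{a<b}(x_a-x_b)^2\le\frac{g^2}d\sum_{a<b}(b-a)^2=g^2c_d .
\]
Every $\lambda_j$ is at most $f$, so Lemma~\ref{lem:cut} gives $1/c_d\le f+3\sqrt f\le4\sqrt f$. Hence $f\ge1/(16c_d^2)=9/(d^3-d)^2$.
\end{proof}

\paragraph{Q2: Removing the traps.}
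We show that at a second-order critical point, the first generator that fails to commute with the others cannot be much larger than the later ones. The weights \eqref{eq:weights} force it to be much larger.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Suppose that $X\in\mathcal S_a$ is a spurious second-order critical point of $f$. Let $k$ be the smallest index with $\lambda_k>0$. Then $X_1,\dots,X_{k-1}$ commute with all generators, and $F_{kj}\ne0$ for some $j>k$. Put
\[
\sigma=\sum_{j>k}a_j,\qquad \mu=\max_{j>k}\lambda_j>0,
\]
and choose $j_0>k$ with $\lambda_{j_0}=\mu$.

\medskip\noindent
\textbf{Step 1: The multipliers are small.}
The matrices $X_1,\dots,X_k$ commute, so they lie in a MASA. Its dimension is at least $N$, so it contains a unit matrix $Y$ orthogonal to the $N-1$ generators $X_j$ with $j\ne j_0$. By \eqref{eq:single} and \eqref{eq:op},
\[
\mu\le\sum_{j>k,\ j\ne j_0}\|[X_j,Y]\|^2\le2\sigma .
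\]
If $k=N-1$, the sum is empty, which contradicts $\mu>0$. Thus $k\le N-2$, and \eqref{eq:weights} gives $a_k\ge14N^2d\,\sigma$.

\medskip\noindent
\textbf{Step 2: The frequency gaps of $X_k$ are small.}
By \eqref{eq:crit},
\begin{equation}
\label{eq:energy}
a_k\lambda_k+2f^{(k)}=\sum_{j>k}a_j\lambda_j\le\sigma\mu .
\end{equation}
It follows that $\lambda_k\le\mu$ and $f^{(k)}\le\sigma^2$. By Lemma~\ref{lem:cut}, consecutive eigenvalues of $\ii X_k$ differ by at most $\sqrt{5\sigma}$.

\medskip\noindent
\textbf{Step 3: The frequency range of $X_k$ is small.}
Let $M=\|X_k\|_{\rm op}$, so that $\pm M$ are the extreme eigenvalues of $\ii X_k$. Consider the continuous odd functions $\varphi:[-M,M]\to\mathbb R$ that are affine on each of the $N$ equal subintervals of $[0,M]$. They form a vector space of dimension $N$. For such a function, put
\[
Y_\varphi=-\ii\,\varphi(\ii X_k).
\]
On the spectrum of $\ii X_k$, the function $\varphi$ agrees with a real odd polynomial. Hence $Y_\varphi$ is a real odd polynomial in $X_k$, and it lies in $\so(d)$.

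Choose $\varphi\ne0$ satisfying the $N-1$ linear conditions $Y_\varphi\perp X_j$ for $j\ne j_0$. Scale it so that its largest absolute slope is $1$. In an eigenbasis of $\ii X_k$, each entry of $[X_j,Y_\varphi]$ has modulus at most that of the corresponding entry of $[X_j,X_k]$, because $\varphi$ is $1$-Lipschitz. By \eqref{eq:single} and \eqref{eq:energy},
\[
\mu\|Y_\varphi\|^2\le\sum_j\|F_{jk}\|^2=a_k\lambda_k\le\sigma\mu .
\]
By \eqref{eq:op}, we conclude that $|\varphi|\le\sqrt{\sigma/2}$ on the spectrum of $\ii X_k$.

By Step 2, every point of $[-M,M]$ lies within $\frac12\sqrt{5\sigma}$ of the spectrum. Thus $|\varphi|\le\frac12(\sqrt2+\sqrt5)\sqrt\sigma$ on the whole interval. On the other hand, $\varphi$ has slope $\pm1$ on a subinterval of length $M/N$. Therefore $M/N\le(\sqrt2+\sqrt5)\sqrt\sigma$, and
\[
a_k=\|X_k\|^2\le dM^2\le(7+2\sqrt{10})\,N^2d\,\sigma<14N^2d\,\sigma .
\]
This contradicts Step 1.
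\end{proof}

These theorems give convergence guarantees for the negative gradient flow on $\mathcal S$, taken in the metric induced by $\ip\cdot\cdot$.

\begin{corollary}
The flow converges to a valid RoPE in each of the following situations:
\begin{enumerate}
\item for $f_a$ with weights satisfying \eqref{eq:weights}, from almost every initial point;
\item for $f$ with $N\le2$, from almost every initial point;
\item for $f$ with $N=3$, from almost every initial point with $f\le2/(d^3-d)$;
\item for $f$ with any $N$, from every initial point with $f<9/(d^3-d)^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use two known results. First, each gradient trajectory of a real-analytic function on a compact real-analytic Riemannian manifold converges to a critical point \cite{loj}. Second, for a smooth diffeomorphism, the points whose iterates converge to a fixed point where the differential has an eigenvalue of modulus greater than $1$ form a null set \cite{lee}.

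At a critical point, the time-one map of the flow has differential $\exp(-\mathrm{Hess})$. Hence almost every trajectory converges to a second-order critical point. The penalty does not increase along trajectories, so the four claims follow from Theorems~\ref{thm:weights}, \ref{thm:char}, \ref{thm:3d} and \ref{thm:gap}, respectively.
\end{proof}

\section{Conclusion and Limitations}

Whether a valid RoPE can be found by local search depends on the number of axes and on how they are weighted. The unweighted commutator penalty is benign for images. From three axes on, it has traps in every head dimension $d>2N$, and for video the lowest of them has penalty of order $d^{-3}$. Unequal weights remove every spurious second-order critical point while keeping every solution, including in the minimal dimension $d=2N$, where the solutions are the orthonormal MASA bases.

Several points remain open. For $(N,d)=(3,6),(4,8),(5,10)$, we show that the landscape is not benign but do not decide whether it has a spurious local minimum. For fixed $N\ge4$, we place the lowest spurious minimum only between orders $d^{-6}$ and $d^{-3}$. We do not estimate how often a random initialization falls into a trap. The weights \eqref{eq:weights} may be much more unequal than necessary, and we prove no convergence rate for them. Finally, the convergence guarantees concern the penalty alone, and we report no experiments on its interaction with a task loss.

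\begin{thebibliography}{99}
\bibitem{ha} T. Amdeberhan and T. H. H\`a. Optimal {\L}ojasiewicz--Simon exponents and the intrinsic singularities of analytic functionals. arXiv:2609.29918, 2026.
\bibitem{ah} J. Arnlind and J. Hoppe. Discrete minimal surface algebras. \emph{SIGMA} 6, 042, 2010.
\bibitem{bdc} J. L. Barbosa and M. do Carmo. Stability of hypersurfaces with constant mean curvature. \emph{Math. Z.} 185, 1984.
\bibitem{exel} R. Exel. The soft torus II: a variational analysis of commutator norms. arXiv:funct-an/9212004, 1992.
\bibitem{fox} D. J. F. Fox. Sharp commutator bounds on complex simple Lie algebras: the B\"ottcher--Wenzel inequality and the comass of the Cartan 3-form. arXiv:2610.11800, 2026.
\bibitem{henrici} P. Henrici. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. \emph{Numer. Math.} 4, 1962.
\bibitem{heo} B. Heo, S. Park, D. Han, and S. Yun. Rotary position embedding for vision transformer. \emph{ECCV}, 2024.
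\bibitem{lw} D. Laurenzano and J. F. Wheater. Fuzzy black holes from mass generation in matrix compactification. arXiv:2511.10430, 2025.
\bibitem{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem{ndrope} B. Li et al. nD-RoPE: a generalized RoPE for n-dimensional position embedding. arXiv:2606.12146, 2026.
\bibitem{liu} H. Liu, L. Lin, J. Sun, Z. Shangguan, M. A. Alvarez, and H. Zhou. Rethinking RoPE: a mathematical blueprint for N-dimensional rotary positional embedding. arXiv:2504.06308, 2025.
\bibitem{loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.
\bibitem{liere} S. Ostmeier et al. LieRE: Lie rotational positional encodings. arXiv:2406.10322, 2024.
\bibitem{string} C. Schenck et al. Learning the RoPEs: better 2D and 3D position encodings with STRING. arXiv:2502.02562, 2025.
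\bibitem{roformer} J. Su et al. RoFormer: enhanced transformer with rotary position embedding. \emph{Neurocomputing} 568, 2024.
\bibitem{valtancoli} P. Valtancoli. Stability of the fuzzy sphere solution from matrix model. arXiv:hep-th/0206075, 2002.
\bibitem{zhu} X. Zhu, C. Xu, and D. Tao. Commutative Lie group VAE for disentanglement learning. \emph{ICML}, 2021.
\end{thebibliography}

\end{document}
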